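# SHARP ERROR RATES OF THE ENHANCED UPPER CONFIDENCE BOUND PROCEDURE FOR LARGE-SCALE RANKING AND SELECTION WITH HEAVY TAILS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The enhanced upper confidence bound (EUCB) procedure adds one estimated standard error to each sample mean and is known to be sample optimal for normal alternatives. We determine what this variance information gains without normality. We assume independent alternatives, a fixed nondegenerate best alternative that leads by at least $\delta$, and centered $p$th absolute moments at most $\sigma^p$ for some $p>1$. Let the number of alternatives and then the first-stage sample size $n_0$ grow, with a fixed split of the budget between the two stages. We prove that the worst-case probability of incorrect selection is asymptotic to $\frac12((2-\sqrt2)\sigma/\delta)^{2p}n_0^{-2(p-1)}$. This order is the square of a lower bound that we prove for all meta-UCB procedures, whose bonuses are deterministic. With $z$ standard errors, the exponent becomes $(\lfloor z^2\rfloor+1)(p-1)$, again with an exact constant. We also find the exact asymptotic error when the best alternative has a regularly varying left tail.

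## 1 INTRODUCTION

In ranking and selection (R&S), simulation output is used to decide which of $k$ alternatives has the largest mean. Fixed-precision procedures sample until a prescribed probability of correct selection (PCS) is guaranteed (Bechhofer 1954; Kim and Nelson 2001). Fixed-budget procedures seek a high PCS from a given number $N$ of observations (Chen et al. 2000).

When $k$ is large, a fixed-budget procedure should be *sample optimal*, meaning that a budget $N=ck$ keeps its PCS away from zero. Hong et al. (2022) obtained this property with a knockout tournament. Li et al. (2025a) proved it for the greedy and explore-first greedy (EFG) procedures by a boundary-crossing argument. Huang et al. (2025) then introduced the enhanced upper confidence bound (EUCB) procedure, which adds an estimated standard error to the EFG index, and proved it sample optimal for normal alternatives. Its consistency and its advantage over EFG were observed only numerically. In fact, their PCS bound involves the running average alone, so it shows no benefit from the variance estimate.

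The closest result beyond normality is due to Li et al. (2025b). Their meta-UCB procedures add a deterministic function of the sample size to the sample mean. They prove sample optimality under bounded variances, for a fixed gap and, with a suitable bonus, for certain shrinking gaps. They leave indices that use the sample variance to future work. This raises the question of whether estimating the variance achieves anything that a deterministic bonus cannot.

We answer this question for independent alternatives with a gap of at least $\delta$, centered $p$th absolute moments at most $\sigma^p$ for some $p>1$, and a fixed nondegenerate best alternative. We allow a bonus of $z$ standard errors, so that $z=0$ gives EFG and $z=1$ gives EUCB. The limit $k\to\infty$ is always taken first.

- Theorem 1 proves sample optimality. For $p=2$ and $z=1$, it strengthens the theorem of Huang et al. (2025): it drops normality, needs a smaller budget, and gives a PCS bound that tends to one with the first-stage sample size $n_0$.
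- Theorem 2 is the main result. Let $r=\lfloor z^2\rfloor+1$, and leave at least a fixed share of the budget for the second stage. As $n_0\to\infty$, the worst-case probability of incorrect selection (PICS) is asymptotic to
$$\frac1{r!}\left(\frac{(r-z\sqrt r)\,\sigma}{\delta}\right)^{pr}n_0^{-r(p-1)}.$$
The theorem also gives logarithmic asymptotics when $z$ grows sufficiently slowly with $n_0$.
- Theorem 3 gives the exact asymptotic PICS on each problem with gap exactly $\delta$ whose best alternative has a regularly varying left tail.
- Theorem 4 shows that no meta-UCB procedure has a worst-case PICS of smaller order than $c^{-(p-1)}$. With $n_0$ a fixed fraction of $c$, EUCB attains $c^{-2(p-1)}$.

One very low observation can remove the best alternative from contention when the bonus is deterministic. In EUCB, that observation also inflates the standard error, and $r$ low observations are needed.

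Several ingredients come from earlier work. We use the boundary-crossing perspective of Li et al. (2025a), the truncation method of Fuk and Nagaev (1971), and the principle that a heavy-tailed rare event occurs through the fewest possible large jumps (see Rhee et al. 2019). That Studentization limits the effect of outliers is classical (Samuelson 1968; Logan et al. 1973; Shao 1997). Variance-based bandit indices were studied by Audibert et al. (2009). For fixed $k$, heavy tails are known to make sample-mean selection err at a polynomial rate (Broadie et al. 2007; Blanchet et al. 2008). Robust estimators tuned to known moment bounds restore exponential concentration (Bubeck et al. 2013; Glynn and Juneja 2018), and Theorem 4 does not cover procedures built on them.

Section 2 describes the problem and the procedure. Section 3 analyzes the procedure, Section 4 compares it with others, and Section 5 concludes.

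## 2 PROBLEM STATEMENT

Alternative $i\in\{1,\dots,k\}$ produces independent and identically distributed (i.i.d.) copies of a random variable $X_i$ with mean $\mu_i$. Different alternatives are independent. Alternative 1 is the best, and its distribution neither depends on $k$ nor is a point mass. The other distributions may depend on $k$. We write PCS for the probability of selecting alternative 1, and $\mathrm{PICS}=1-\mathrm{PCS}$.

**Definition 1** (Hong et al. 2022; Li et al. 2025a) A procedure is *sample optimal* if, for some constant $c$, the budget $N=ck$ gives $\liminf_{k\to\infty}\mathrm{PCS}>0$.

Let $\bar X_i(n)$ and $S_i^2(n)$ be the sample mean and the sample variance, with divisor $n-1$, of the first $n$ observations of alternative $i$. For $z\ge0$, its index is
$$U_i(n)=\bar X_i(n)+zS_i(n)/\sqrt n .$$

**Algorithm 1** EUCB procedure with multiplier $z$

- **Require:** integers $c>n_0\ge2$ and the budget $N=ck$.
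- **Stage 1.** Observe every alternative $n_0$ times and set $n_i=n_0$.
- **Stage 2.** While $\sum_i n_i<N$, observe an alternative that maximizes $U_i(n_i)$ and increase its $n_i$ by one.
- **Select** an alternative that maximizes $\bar X_i(n_i)$.

Ties may be broken arbitrarily. For $z=1$ this is exactly the procedure of Huang et al. (2025), including its selection rule.

## 3 ANALYSIS OF THE ENHANCED UPPER CONFIDENCE BOUND PROCEDURE

We replace normality and bounded variances by one moment condition. The procedure knows none of the constants in it.

**Assumption 1.** *There are constants $p>1$, $\sigma>0$ and $\delta>0$ such that, for every $k$, $\mu_1-\max_{i\ge2}\mu_i\ge\delta$ and $\max_i\mathbb E|X_i-\mu_i|^p\le\sigma^p$.*

Put $q=\min\{p,2\}$. Throughout, $Z,Z_1,Z_2,\dots$ are i.i.d. with $\mathbb EZ=0$ and $\mathbb E|Z|^q\le\sigma^q$. Their index is $U(n)=\bar Z(n)+zS(n)/\sqrt n$, and for $t>0$ their boundary-crossing time is
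$$T(t)=\inf\{n\ge n_0:U(n)<t\}.$$
Since $n/(n-1)\le2$,
$$nU(n)\le\sum_{j\le n}Z_j+z\Big(2\sum_{j\le n}Z_j^2\Big)^{1/2}.\tag{1}$$
We also use the inequality of von Bahr and Esseen (1965): for independent centered $\xi_j$ and $1\le\beta\le2$,
$$\mathbb E\Big|\sum_j\xi_j\Big|^\beta\le2\sum_j\mathbb E|\xi_j|^\beta.\tag{2}$$

### 3.1 Sample Optimality

We first bound the budget that an inferior alternative consumes.

**Lemma 1.** *Let $K=1+2z$ and $M=\max\{\sigma n_0^{1/q},(2K\sigma^q/t)^{1/(q-1)}\}$. Then*
$$\mathbb E\,T(t)\le n_0+2+5KM/t.\tag{3}$$
*For fixed $n_0$, $z$ and $t$, the variables $T(t)$ are uniformly integrable over the admissible distributions of $Z$.*

*Proof.* Let $\phi(x)=\min\{x^2/M,|x|\}$, so that $\phi(x)\le|x|^qM^{1-q}$. The choice of $M$ gives $K\mathbb E\phi(Z)\le t/2$ and $n_0\mathbb E\phi(Z)\le M$. Separating the terms with $|Z_j|>M$ and using $\sqrt u\le u/M+M/4$, we get $(\sum Z_j^2)^{1/2}\le\sum\phi(Z_j)+M/4$. By (1),
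$$n(U(n)-t)\le V_n:=\frac{KM}4+\sum_{j\le n}D_j,\qquad D_j=Z_j+K\phi(Z_j)-t.\tag{4}$$
Hence $T(t)\le T':=\inf\{n\ge n_0:V_n<0\}$. We have $\mathbb ED_j\le-t/2$ and, since $K\ge1$, $D_j\ge-M/4-t$. Optional stopping and monotone convergence give, for $m\ge n_0$,
$$\frac t2\,\mathbb E(T'-m)^+\le\mathbb E[V_m+M/4+t;\ T'>m].\tag{5}$$
By (2), $\mathbb E(\sum_{j\le n_0}Z_j)^+=\frac12\mathbb E|\sum_{j\le n_0}Z_j|\le M$. Thus $\mathbb EV_{n_0}^+\le(5K/4+1)M$, and (5) with $m=n_0$ proves (3) for $T'$.

For uniform integrability, let $V^L$ be the walk $V$ with increments $\min\{D_j,L\}$, where $L>0$. By Wald's identity, the right side of (5) is at most
$$\mathbb E(V_m^L)^++\mathbb ET'\,\mathbb E(D_1-L)^++(M/4+t)\,\mathbb ET'/m.$$
The middle term is uniformly small for large $L$, because $D_1\le(1+K)|Z_1|$. For fixed $L$, the other two terms vanish uniformly as $m\to\infty$, the first by Hoeffding's inequality. ∎

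For the original procedure and finite variances, more explicit bounds are available.

**Lemma 2.** *Let $z=1$ and $\mathbb EZ^2\le\sigma^2$. Then $\mathbb E\,T(t)\le n_0+\frac{16}9+7\sigma^2/t^2$. Moreover, for $x>0$,*
$$\Pr\Big\{\inf_{n\ge n_0}U(n)\ge-x\Big\}\ge\left(1+\frac{2(\mathbb EZ^2)^2}{n_0(n_0-1)x^4}\right)^{-1}.$$

*Proof.* For the first claim, rescale so that $t=1$ and put $\lambda=1/(n_0+4\sigma^2)$. By (1) and $\sqrt{2u}\le\lambda u+1/(2\lambda)$,
$$n(U(n)-1)\le V_n:=\frac{n_0}2+2\sigma^2-\sum_{j\le n}\xi_j,\qquad\xi_j=1-Z_j-\lambda Z_j^2.$$
Here $d=\mathbb E\xi_1\ge3/4$ and $\mathbb E(\xi_1^+)^2\le1+\sigma^2$. The inequality $(u-n_0/2)^+\le u^2/(2n_0)$ gives $\mathbb EV_{n_0}^+\le2\sigma^2+\sigma^2+\sigma^2/2$. By Lorden (1970), the mean overshoot of the walk $\sum\xi_j$ over any nonnegative level is at most $\mathbb E(\xi_1^+)^2/d$. Wald's identity now yields
$$\mathbb E\,T(1)-n_0\le\frac{7\sigma^2}{2d}+\frac{1+\sigma^2}{d^2}\le\frac{16}9+7\sigma^2.$$

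For the second claim, observe that
$$Q_n:=\Big(\bar Z(n)+\frac{S(n)}{\sqrt n}\Big)\Big(\bar Z(n)-\frac{S(n)}{\sqrt n}\Big)=\frac1{n(n-1)}\sum_{i\ne j}Z_iZ_j,$$
where $i$ and $j$ range over $\{1,\dots,n\}$. If $U(n)<-x$, both factors are below $-x$, so $Q_n>x^2$. The sequence $Q_n$ is a U-statistic and hence a reverse martingale (Serfling 1980, Chapter 5). It has mean zero, and $v:=\mathbb EQ_{n_0}^2=2(\mathbb EZ^2)^2/(n_0(n_0-1))$. Doob's inequality for $(Q_n+v/x^2)^2$ gives $\Pr\{\sup_{n\ge n_0}Q_n>x^2\}\le v/(v+x^4)$. ∎

Algorithm 1 samples by the index but selects by the sample mean. To connect the two, we show that the index falls below the true mean even when the variance is infinite.

**Lemma 3.** *If $Z$ is not constant, then almost surely $U(n)\to0$ and $U(n)<0$ infinitely often.*

*Proof.* Inequality (4) holds for every $M>0$, and $\mathbb E\phi(Z)\to0$ as $M\to\infty$. Together with $U(n)\ge\bar Z(n)$ and the strong law, this gives $U(n)\to0$.

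Fix $1<\beta<v<q$, and for $u\in\{1,\beta\}$ let $h_u(b)=\mathbb E\min\{|Z/b|^2,|Z/b|^u\}$. With $C_0=(2-\beta)/(v-\beta)$, every $x\ge0$ and $b_0>0$ satisfy
$$\int_{b_0}^\infty b^{v-1}\min\{(x/b)^2,(x/b)^\beta\}\,db\le C_0\int_{b_0}^\infty b^{v-1}\min\{(x/b)^2,x/b\}\,db.$$
Indeed, the integrals agree if $x\le b_0$. Otherwise the left one is at most $x^v/(v-\beta)+x^v/(2-v)$, and the right one is at least $x^v/(2-v)$. Both are $O(x^v)$, so we may take expectations at $x=|Z|$. It follows that $h_\beta(b)\le C_0h_1(b)$ for arbitrarily large $b$.

Take such a $b$ and a constant $L\ge1$, and put $n=\lceil L/h_1(b)\rceil$. As $b\to\infty$ we have $h_1(b)\to0$, so $n\to\infty$ and eventually $nh_1(b)\le2L$. Let $\xi=Z/b$, and let $\psi$ be $\xi$ clipped to $[-1,1]$. Let $\mathbb Q$ make $Z_1,\dots,Z_n$ i.i.d. with density
$$1-(\psi-\mathbb E\psi)/4\in[1/2,3/2]$$
relative to their original distribution. Then $\mathbb E_{\mathbb Q}\xi=-h_1(b)/4$, and by (1),
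$$\frac{nU(n)}b\le-\frac L4+\Big|\sum_{j\le n}(\xi_j-\mathbb E_{\mathbb Q}\xi)\Big|+z\Big(2\sum_{j\le n}\xi_j^2\Big)^{1/2}.$$
Split each $\xi_j$ according to whether $|\xi_j|\le1$. We have
$$n\mathbb E_{\mathbb Q}[\xi^2;|\xi|\le1]+n\mathbb E_{\mathbb Q}[|\xi|^\beta;|\xi|>1]\le3C_0L.$$
By (2) and $\|\cdot\|_2\le\|\cdot\|_\beta$, the two random terms above have $\mathbb Q$-mean $O(L^{1/\beta})$, uniformly in $b$. For a large fixed $L$, Markov's inequality therefore gives $\mathbb Q\{U(n)<0\}\ge1/2$.

Since $\operatorname{Var}\psi\le h_1(b)$, the Cauchy–Schwarz inequality gives
$$\tfrac14\le\Pr\{U(n)<0\}\,(1+h_1(b)/16)^n\le\Pr\{U(n)<0\}\,e^{L/8}.$$
This holds for infinitely many $n$, so $U(n)<0$ infinitely often with positive probability. That event is invariant under finite permutations of the observations. By the Hewitt–Savage law, its probability is one. ∎

The next lemma reduces the PICS to a question about the best alternative alone. For $t\in(0,\delta)$ and $i\ge2$, let
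$$T_i=\inf\{n\ge n_0:U_i(n)<\mu_i+t\},\qquad\tau=\inf\{n\ge n_0:U_1(n)<\mu_1-\delta+t\}.$$

**Lemma 4.** *Suppose that Assumption 1 holds and $c>\sup_k\max_{i\ge2}\mathbb ET_i$.*

*(a) We have $\limsup_{k\to\infty}\mathrm{PICS}\le\Pr\{\tau<\infty\}$.*

*(b) If $\mu_2=\mu_1-\delta$ for every $k$, then*
$$\liminf_{k\to\infty}\mathrm{PICS}\ge\big(1-2\sigma n_0^{1/q-1}/t\big)\Pr\{\tau<\infty,\ U_1(\tau)<\mu_1-\delta-t\}.$$

*Proof.* Use the same observation sequence of alternative 1 for all $k$. The $T_i$ are independent and uniformly integrable, so they obey the weak law of large numbers. For some $\eta>0$, the event $\Omega_k=\{\sum_{i\ge2}T_i\le(c-\eta)k\}$ thus has probability tending to one. While $n_1<\tau$, no alternative $i\ge2$ is sampled beyond $T_i$. On $\Omega_k$, the final value of $n_1$ is therefore at least $\min\{\tau,\eta k\}$.

(a) By Lemma 3, $U^*=\min_{n\ge n_0}U_1(n)$ is below $\mu_1$ and is attained for the last time at a finite $n^*$. Almost surely, for all large $k$, we have $\eta k>n^*$ and $\bar X_1(n)>U^*$ for all $n\ge\eta k$. Consider such a $k$ on $\Omega_k\cap\{\tau=\infty\}$. When alternative 1 receives observation $n^*+1$, all other indices are at most $U^*$. Its own index exceeds $U^*$ from then on, so the others are never sampled again. Their sample means are at most $U^*$, and alternative 1 is selected.

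(b) Doob's inequality for the reverse martingale $\bar X_2(n)$ and (2) show that $\inf_{n\ge n_0}\bar X_2(n)\ge\mu_2-t$ with probability at least $1-2\sigma n_0^{1/q-1}/t$. This event is independent of alternative 1. Suppose that it occurs together with $\Omega_k$, $\tau\le\eta k$ and $U_1(\tau)<\mu_2-t$. Then $n_1$ reaches $\tau$, and from that time on
$$\bar X_1(\tau)\le U_1(\tau)<\bar X_2(n_2)\le U_2(n_2).$$
So alternative 1 is neither sampled again nor selected. Let $k\to\infty$. ∎

**Theorem 1.** *Suppose that Assumption 1 holds, and let $t\in(0,\delta)$. If $c$ exceeds the right side of (3), then*
$$\liminf_{k\to\infty}\mathrm{PCS}\ge\Pr\Big\{\inf_{n\ge n_0}U_1(n)\ge\mu_1-\delta+t\Big\}>0.\tag{6}$$
*If $p=2$ and $z=1$, then $c\ge n_0+2+7\sigma^2/t^2$ suffices for (6), and with $\sigma_1^2=\operatorname{Var}X_1$,*
$$\liminf_{k\to\infty}\mathrm{PCS}\ge\left(1+\frac{2\sigma_1^4}{n_0(n_0-1)(\delta-t)^4}\right)^{-1}.$$

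*Proof.* Combine Lemma 4(a) with Lemmas 1 and 2. The probability in (6) is positive because $U_1\ge\bar X_1$ and a random walk with positive drift stays nonnegative with positive probability. ∎

Theorem 1 of Huang et al. (2025) assumes normality and requires a value of $c$ larger than $n_0+4+32\sigma^2/t^2$. Reading its constant $\delta_0$ as $\delta-t$, its PCS bound is $\Pr\{\min_{n\ge1}\bar X_1(n)>\mu_1-\delta+t\}$. This never exceeds the bound in (6).

### 3.2 The Worst-Case Probability of Incorrect Selection

Let $Y_j=-Z_j$, so that a large $Y_j$ is a low observation. Define
$$r=\lfloor z^2\rfloor+1,\qquad a=r-z\sqrt r>0,\qquad g(y)=\|y\|_1-z\|y\|_2.$$
The following deterministic lemma describes how the standard error offsets low observations.

**Lemma 5.** *(a) Let $J\subset\{1,\dots,n\}$ have size $s$ with $1\le s<n$, and suppose that $y=(Y_j)_{j\in J}$ has positive entries. If $0\le\zeta\le z\sqrt{(n-s)/(n-1)}$, then for some $\theta\in[0,\zeta\sqrt s/(n-s)]$,*
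$$-nU(n)\le\|y\|_1-\zeta\|y\|_2+(1+\theta)\sum_{j\le n,\ j\notin J}Y_j.$$
*(b) For $y\in[0,\infty)^r$, we have $g(y)\le\min_ly_l$ and $g(y)\le a(y_1\cdots y_r)^{1/r}$.*

*Proof.* (a) Put $\theta=\zeta\|y\|_1/((n-s)\|y\|_2)$. Let $w_j=\zeta Y_j/\|y\|_2$ on $J$ and $w_j=-\theta$ off $J$. Then $\sum w_j=0$ and $\|w\|_2^2\le\zeta^2n/(n-s)\le z^2n/(n-1)$. By the Cauchy–Schwarz inequality,
$$\sum w_jY_j=\sum w_j(Y_j-\bar Y(n))\le z\sqrt n\,S(n).$$
Hence $-nU(n)\le\sum(1-w_j)Y_j$, which is the claim.

(b) Any $r-1$ entries sum to at most $\sqrt{r-1}\,\|y\|_2\le z\|y\|_2$, which proves the first bound. Let $\Gamma=(y_1\cdots y_r)^{1/r}$. The inequality of Kober (1958), an identity for $r\le2$, states that
$$\|y\|_1^2\le(r-1)\|y\|_2^2+r\Gamma^2.$$
The function $u\mapsto\sqrt{(r-1)u^2+r\Gamma^2}-zu$ is nonincreasing because $z\ge\sqrt{r-1}$. Since $\|y\|_2\ge\sqrt r\,\Gamma$, its value $a\Gamma$ at $u=\sqrt r\,\Gamma$ bounds $g(y)$. ∎

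The remaining observations are controlled by a bound of Fuk–Nagaev type.

**Lemma 6.** *For $b,x>0$ and an integer $L\ge1$,*
$$\Pr\Big\{\max_{n\le L}\sum_{j\le n}Y_j\mathbf 1\{Y_j\le b\}\ge x\Big\}\le\left(\frac{eL\sigma^q}{xb^{q-1}}\right)^{x/b}.$$

*Proof.* For $\lambda\ge0$ and $u\le1$, we have $e^{\lambda u}\le1+\lambda u+e^\lambda|u|^q$. Apply this to $u=Y_j\mathbf 1\{Y_j\le b\}/b$, whose mean is nonpositive. The maximal inequality for nonnegative supermartingales bounds the probability by $\exp(-\lambda x/b+Le^\lambda\sigma^q/b^q)$. Take $e^\lambda=xb^{q-1}/(L\sigma^q)$. If this number is below one, the claim is trivial. ∎

We can now show that, up to a negligible probability, a deep fall of the index is caused by exactly $r$ observations. Let $G=g(Y_1^+,\dots,Y_r^+)$.

**Lemma 7.** *Suppose also that $\mathbb E(Y_1^+)^\beta\le B$ for some $\beta>1$. For $0<x'<x$ and $m\ge2$,*
$$\Pr\Big\{\inf_{n\ge m}U(n)<-x\Big\}\le\frac1{r!}\,\mathbb E\big[(G/x')^r;\ G\ge x'm\big]+Cm^{-r(\beta-1)-\min\{1,\beta-1\}},$$
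*where $C$ depends only on $z,q,\sigma,\beta,B,x$ and $x'$.*

*Proof.* It suffices to treat large $m$. Put $\gamma=(x-x')/3$, and choose $\eta>0$ so small that $2zr^{3/2}\eta\le\gamma$ and $(q-1)\gamma/\eta\ge r(\beta-1)+1$. For $\ell\in\{m,2m,4m,\dots\}$, call $Y_j$ *large* if $Y_j>\eta\ell$ and *huge* if $Y_j>\eta\ell^2$. We exclude three events concerning $Y_1,\dots,Y_{2\ell}$.

1. At least $r+1$ of them are large. By the union bound and Markov's inequality, this has probability $O(\ell^{-(r+1)(\beta-1)})$.
2. When $r\ge2$, at least $r-1$ of them are large and one of these is huge. This has probability $O(\ell^{1-2\beta}\ell^{-(r-2)(\beta-1)})=O(\ell^{-r(\beta-1)-1})$.
3. Some partial sum of the terms that are not large reaches $\gamma\ell$. By Lemma 6, this has probability $O(\ell^{-(q-1)\gamma/\eta})$.

Summing these probabilities over $\ell$ gives the remainder term of the lemma.

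Suppose that no excluded event occurs and that $U(n)<-x$ for some $n\in[\ell,2\ell)$. Let $y$ list the large terms among $Y_1,\dots,Y_n$, and let $s\le r$ be their number. If $s=0$, then $-nU(n)\le\gamma\ell$, a contradiction. Otherwise apply Lemma 5(a) with $\zeta=z\sqrt{(n-s)/(n-1)}$. For large $m$ we have $\theta\le1$, so
$$xn<\|y\|_1-\zeta\|y\|_2+2\gamma n.\tag{7}$$
If $s\le r-2$, then $s\le z^2-1$. For large $m$ this gives $\zeta\ge\sqrt s$, contradicting (7). Hence $s\in\{r-1,r\}$.

If $s=1$, then $\zeta=z$. If $s\ge2$, no entry of $y$ is huge, so
$$(z-\zeta)\|y\|_2\le z\,\frac{s-1}{n-1}\sqrt r\,\eta\ell^2\le2zr^{3/2}\eta\ell\le\gamma n.$$
In both cases (7) gives $g(y)>x'n$. This rules out $s=r-1$, for which $g(y)\le0$.

There are therefore indices $j_1<\dots<j_r$ with $g(Y_{j_1}^+,\dots,Y_{j_r}^+)\ge x'\max\{m,j_r\}$. The expected number of such tuples is
$$\sum_{j_1<\dots<j_r}\Pr\{G\ge x'\max\{m,j_r\}\}=\mathbb E\left[\binom{\lfloor G/x'\rfloor}{r};\ G\ge x'm\right],$$
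which is at most the main term of the lemma. ∎

Define the worst-case limiting error of a procedure by
$$\mathcal E=\sup\ \limsup_{k\to\infty}\mathrm{PICS}.$$
The supremum is over all problem sequences of Section 2 that satisfy Assumption 1 with the given $p,\sigma,\delta$. It is taken separately for each $c$, $n_0$ and $z$.

**Theorem 2.** *Fix $p>1$ and $\sigma,\delta,\rho>0$. Let $n_0\to\infty$ with $c\ge(1+\rho)n_0$.*

*(a) For every fixed $z\ge0$, with $r=\lfloor z^2\rfloor+1$, Algorithm 1 satisfies*
$$\mathcal E\sim\frac1{r!}\left(\frac{(r-z\sqrt r)\,\sigma}{\delta}\right)^{pr}n_0^{-r(p-1)}.$$
*(b) If $z\to\infty$ and $z=o(n_0^{1-1/q})$, where $q=\min\{p,2\}$, then*
$$\log\mathcal E\sim-(p-1)\,z^2\log(n_0/z^2).$$

*Proof.* In both cases, the right side of (3) is $(1+o(1))n_0$ for each fixed $t$. Lemma 4(a) therefore applies to all problem sequences at once when $n_0$ is large.

*Upper bound in (a).* Apply Lemma 7 with $m=n_0$, $\beta=p$ and $x=\delta-t$. By Lemma 5(b) and independence,
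$$\mathbb E[(G/x')^r;G\ge x'n_0]\le n_0^{-r(p-1)}\,\mathbb E(G^+/x')^{pr}\le n_0^{-r(p-1)}(a\sigma/x')^{pr}.$$
The remainder term is uniformly of smaller order. After $n_0\to\infty$, let $x'\uparrow\delta-t$ and $t\downarrow0$.

*Upper bound in (b).* Note that $z^2=o(n_0)$. Take $t=x=\delta/2$, fix $\eta\in(0,1)$, and put $s=\lfloor(1-\eta)z^2\rfloor$. For $\ell\in\{n_0,2n_0,4n_0,\dots\}$, let
$$b=\frac{(q-1)\,x\ell}{2(p-1)\,s}.$$
Exclude the event that at least $s$ of $Y_1,\dots,Y_{2\ell}$ exceed $b$, whose probability is at most $(2e\ell\sigma^p/(sb^p))^s$. Exclude also the event that a partial sum of the other terms reaches $x\ell/2$, whose probability is bounded by Lemma 6. Each bound is at most $(C(s/\ell)^{p-1})^s$, with $C$ depending only on $p,\sigma,\delta$.

Outside these events, take $n\in[\ell,2\ell)$ and $J=\{j\le n:Y_j>b\}$. For large $n_0$, Lemma 5(a) applies with $\zeta=\sqrt{|J|}$ and $\theta\le1$. It gives $-nU(n)\le x\ell\le xn$, and the same bound is immediate if $J$ is empty. Summing a geometric series over $\ell$, we obtain
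$$\mathcal E\le4\big(C(s/n_0)^{p-1}\big)^s$$
for large $n_0$. Take logarithms, and then let $\eta\downarrow0$.

*Lower bounds.* Fix $\delta'>\delta$ and $0<\sigma'<\sigma$. Make every inferior alternative equal to the constant $\mu_1-\delta$, and let
$$X_1=\mu_1+b(\pi-I),\qquad I\sim\mathrm{Bernoulli}(\pi),\qquad\pi=(\sigma'/b)^p.\tag{8}$$
Then $\mathbb E|X_1-\mu_1|^p\le\sigma'^p(1+\pi^{p-1})$. For all large $b$, Assumption 1 holds and $b\pi<\delta'-\delta$.

For an integer $s>z^2$, take $b=n_0\delta'/(s-z\sqrt s)$. If exactly $s$ of the first $n_0$ observations have $I=1$, then
$$U_1(n_0)-\mu_1=b\pi-\frac b{n_0}\left(s-z\sqrt{\frac{s(n_0-s)}{n_0-1}}\right)\le b\pi-\delta'<-\delta.$$
Alternative 1 is then neither sampled again nor selected. Hence
$$\mathcal E\ge\binom{n_0}{s}\pi^s(1-\pi)^{n_0-s}.\tag{9}$$
For (a), take $s=r$. The right side of (9) is asymptotic to $(a\sigma'/\delta')^{pr}n_0^{-r(p-1)}/r!$. Let $\sigma'\uparrow\sigma$ and $\delta'\downarrow\delta$.

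For (b), take $s=\lceil(1+\eta)z^2\rceil$. Then $b$ has order $n_0/s\to\infty$, and $n_0\pi/s$ has order $(s/n_0)^{p-1}\to0$. The right side of (9) is at least $(n_0\pi/s)^se^{-2n_0\pi}$, whose logarithm is asymptotic to $-(p-1)s\log(n_0/s)$. Let $\eta\downarrow0$. ∎

The exponent in Theorem 2(a) jumps whenever $z^2$ reaches an integer. The choice $z=1$ of Huang et al. (2025) is the smallest multiplier that improves on the order of EFG.

### 3.3 The Probability of Incorrect Selection on a Fixed Problem

The distribution (8) changes with $n_0$. The next theorem shows that the gain also occurs on fixed heavy-tailed problems, such as those with Student $t$ noise. Recall that $F$ is regularly varying with index $-\alpha$ if $F(\lambda u)/F(u)\to\lambda^{-\alpha}$ as $u\to\infty$, for every $\lambda>0$.

**Theorem 3.** *Fix $z\ge0$, $\rho>0$ and a problem sequence that satisfies Assumption 1 with $\mu_2=\mu_1-\delta$ for every $k$. Suppose that $F(u)=\Pr\{X_1<\mu_1-u\}$ is regularly varying with index $-\alpha$, where $\alpha>1$. Let $W=(W_1,\dots,W_r)$ have i.i.d. entries with $\Pr\{W_l>u\}=u^{-\alpha}$ for $u\ge1$, and put $\kappa=\Pr\{g(W)>1\}>0$. As $n_0\to\infty$ with $c\ge(1+\rho)n_0$, both $\liminf_{k\to\infty}\mathrm{PICS}$ and $\limsup_{k\to\infty}\mathrm{PICS}$ are asymptotic to*
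$$\frac{\kappa\,\alpha}{(\alpha-1)\,r!}\,\big(n_0F(\delta n_0)\big)^r.\tag{10}$$

*Proof.* Write $m=n_0$ and $Z=X_1-\mu_1$. As before, Lemma 4 applies for each fixed $t$ and large $m$. We have $\kappa>0$ because $g$ is continuous and $g(u,\dots,u)=au$.

By Lemma 5(b), $G>u>0$ forces all of $Y_1,\dots,Y_r$ to exceed $u$. Conditionally on that event, $(Y_1,\dots,Y_r)/u$ converges in distribution to $W$. The set $\{g=1\}$ is Lebesgue null by homogeneity. Hence $\Pr\{G>u\}\sim\kappa F(u)^r$, and Karamata's theorem (Bingham et al. 1987) gives
$$\mathbb E[G^r;G\ge u]\sim\frac{\kappa\alpha}{\alpha-1}\,u^rF(u)^r.$$
The same scaling gives $\Pr\{g(W)>u\}=\kappa u^{-\alpha r}$ for $u\ge1$, so $\mathbb E[g(W)^r;g(W)\ge1]=\kappa\alpha/(\alpha-1)$.

*Upper bound.* Use Lemma 4(a) and Lemma 7 with $x=\delta-t$. The main term is asymptotic to $(\delta/x')^{\alpha r}$ times (10). Expression (10) equals $m^{-r(\alpha-1)+o(1)}$, so the remainder is negligible if $\beta<\alpha$ is close enough to $\alpha$. Let $x'\uparrow\delta-t$ and $t\downarrow0$.

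*Lower bound.* Fix $t\in(0,\delta/2)$, $x=\delta+2t$, $\gamma\in(0,t/(1+z))$ and a large integer $L$. For an $r$-element set $J\subset\{1,\dots,Lm\}$, put $n_J=\max\{m,\max J\}$ and $y=(Y_j)_{j\in J}$. Let $A_J$ be the event that
$$y\in(0,Lxm]^r,\qquad g(y)\ge xn_J,$$
$$\max_{n\le Lm}\Big|\sum_{j\le n,\,j\notin J}Y_j\Big|\le\gamma m,\qquad\sum_{j\le Lm,\,j\notin J}Y_j^2\le\gamma^2m^2.$$
The last two conditions are independent of $y$, and their probability does not depend on $J$. It tends to one by the strong law and the bound $\sum Y_j^2\le\max|Y_j|\sum|Y_j|=o(m^2)$ almost surely. On $A_J$, Lemma 5(b) shows that $J=\{j\le Lm:Y_j>\gamma m\}$. The events $A_J$ are therefore disjoint.

On $A_J$, take $m\le n\le n_J$, and let $y^{(n)}$ be $y$ with the entries of index above $n$ set to zero. Since $\bar Y(n)=O(1)$, we have $\sqrt n\,S(n)=(\sum_{j\le n}Y_j^2)^{1/2}+O(\sqrt m)$. For large $m$, uniformly in $J$ and $n$,
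$$\big|nU(n)+g(y^{(n)})\big|\le(1+z)\gamma m+O(\sqrt m)<tn.$$
If $n<n_J$, then $y^{(n)}$ has a zero entry, so $g(y^{(n)})\le0$ and $U(n)>-t>-\delta+t$. At $n=n_J$ we get $U(n)<-\delta-t$. Thus $A_J$ implies the event in Lemma 4(b), with $\tau=n_J$.

Counting tuples as in Lemma 7, and noting that $G/x\le Lm$ when all entries are at most $Lxm$, we obtain
$$\begin{aligned}\sum_J\Pr(A_J)&\sim\mathbb E\left[\binom{\lfloor G/x\rfloor}{r};\ G\ge xm,\ \max_{l\le r}Y_l\le Lxm\right]\\&\sim\frac{(mF(xm))^r}{r!}\,\mathbb E\big[g(W)^r;\ g(W)\ge1,\ \max_lW_l\le L\big].\end{aligned}$$
Apply Lemma 4(b), and then let $L\to\infty$ and $t\downarrow0$. ∎

If in addition all gaps are at most a constant $D$, the expected opportunity cost lies between $\delta\cdot\mathrm{PICS}$ and $D\cdot\mathrm{PICS}$. Theorems 2 and 3 then determine its rate of decay as well.

## 4 COMPARISON WITH OTHER PROCEDURES

### 4.1 The EFG Procedure

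Taking $z=0$ and $z=1$ in Theorem 2(a), with the same $n_0$ and $c$, gives
$$\mathcal E_{\mathrm{EFG}}\sim(\sigma/\delta)^pn_0^{1-p},\qquad\mathcal E_{\mathrm{EUCB}}\sim\tfrac12(2-\sqrt2)^{2p}\,\mathcal E_{\mathrm{EFG}}^2.$$
Likewise, on every problem covered by Theorem 3, the limiting PICS of EUCB is asymptotic to $\kappa(\alpha-1)/(2\alpha)$ times the square of that of EFG. Here $\kappa=\Pr\{(W_1-1)(W_2-1)>1/2\}$.

### 4.2 Meta-UCB Procedures

A meta-UCB procedure (Li et al. 2025b) observes each alternative once and then repeatedly samples a maximizer of $\bar X_i(n_i)+f(n_i)$. It selects the most sampled alternative, and we break ties in this selection uniformly at random. We allow any deterministic real-valued $f$, which may depend on $c,k,p,\sigma$ and $\delta$.

**Theorem 4.** *Fix $p>1$ and $\sigma,\delta>0$. As $c\to\infty$, every meta-UCB procedure has*
$$\mathcal E\ge(1-o(1))\,(\sigma/\delta)^pc^{1-p},$$
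*uniformly in $f$.*

*Proof.* Let $m$ minimize $f$ over $\{1,\dots,c\}$, and pass to a subsequence of $k$ along which $m$ is constant. Use the configuration (8) with $b=\delta'\max\{m,m_0\}$. Here $m_0$ is a constant large enough that Assumption 1 holds and $b\pi<\delta'-\delta$.

For $k>c+1$, some inferior alternative has at most $c$ observations at all times. Its index is at least $\mu_1-\delta+f(m)$. If one of the first $m$ observations of alternative 1 has $I=1$, then $\bar X_1(m)<\mu_1-\delta$, so alternative 1 receives at most $m\le c$ observations. It can then be selected only in a tie among all $k$ alternatives. Therefore
$$\mathcal E\ge1-(1-\pi)^m\ge1-e^{-m\pi}.$$
For large $c$, we have $m\pi\ge(\sigma'/\delta')^pc^{1-p}$ for every $m\le c$. Let $c\to\infty$, and then $\sigma'\uparrow\sigma$ and $\delta'\downarrow\delta$. ∎

For example, take $p=2$ and the split $n_0=0.8c$ used by Huang et al. (2025), and put $h=\sigma^2/(c\delta^2)$. To first order as $c\to\infty$, the worst-case errors are as follows.

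| Procedure | Worst-case limiting PICS |
|---|---|
| EFG | $1.25\,h$ |
| Any meta-UCB procedure | at least $h$ |
| EUCB | $\frac{25}{32}(2-\sqrt2)^4h^2\approx0.092\,h^2$ |

### 4.3 Arbitrary Procedures

Let $p\ge2$, and let $n_0$ be a fixed fraction of $c$. Theorem 2(b) implies that there are $\theta\in(0,1)$ and $z_0$, depending on $p,\sigma,\delta$ and that fraction, such that
$$\log\mathcal E\le-\tfrac12(p-1)z^2\log(n_0/z^2)\qquad\text{whenever }z_0\le z\le\theta\sqrt{n_0}.$$
Otherwise some sequence with $z\to\infty$ and $z=o(\sqrt{n_0})$ would contradict the theorem. The choice $z=\theta\sqrt{n_0}$ thus makes the error exponentially small in $c$, using only sample means and sample variances.

No procedure that treats the labels symmetrically has a worst-case error that decays faster than exponentially. To see this, consider normal alternatives with a small common variance $v$ and all gaps equal to $\delta$. If $\mu_1$ is lowered by $\delta$, symmetry gives alternative 1 at most $c$ observations on average and selection probability $1/k$. The change-of-measure inequality of Kaufmann et al. (2016, Lemma 1) then gives $\mathrm{kl}(1/k,\mathrm{PCS})\le c\delta^2/(2v)$, where $\mathrm{kl}$ is the Bernoulli relative entropy. Hence $\mathcal E\ge e^{-c\delta^2/(2v)}$. We do not claim that EUCB attains the best constant in the exponent.

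## 5 CONCLUSION

For independent alternatives with a fixed gap, bounded $p$th moments and a fixed nondegenerate best alternative, we determined the worst-case limiting error of the EUCB procedure, including its leading constant. One estimated standard error squares the order of the EFG error, which no meta-UCB procedure can do. Each further unit of $z^2$ adds $p-1$ to the exponent.

Our results take $k\to\infty$ first and do not cover shrinking gaps or common random numbers. Extending them to these settings, and finding the best multiplier $z$ at moderate budgets, are natural next steps.
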